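\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\RR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\scrF}{\mathscr F}
\newcommand{\scrG}{\mathscr G}
\newcommand{\scrN}{\mathscr N}
\newcommand{\scrR}{\mathscr R}
\newcommand{\err}{\mathcal E}
\newcommand{\Inf}{\mathcal I}
\newcommand{\1}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Semiparametric posterior limits\\ when the nuisance moves the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the regression model $Y=\theta^\top Z+f(x)+\varepsilon$, where the
errors are non-negative with an unknown density that jumps at zero, and $f$ is
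an unknown $\beta$-H\"older function on $[0,1]^d$, $0<\beta\le1$. Exponential
Bernstein--von~Mises theorems concern nuisance parameters that leave the jump
in place. Here the nuisance moves it, and both the rate and the limit change.
For a class of hierarchical priors, the marginal posterior for $\theta$ is
shown to be asymptotically normal at rate $n^{-(2\beta+d)/(2\beta+2d)}$,
strictly between $n^{-1/2}$ and $n^{-1}$. Credible intervals have their
nominal asymptotic coverage uniformly over the H\"older ball, without
undersmoothing. We also determine the asymptotic minimax risk, constant
included. The role of the efficient information is played by a least
favourable collision probability in a Poisson experiment, and the bound is
attained by posterior medians.
\end{abstract}

\section{Introduction}

The theory of regular semiparametric models answers two questions: how much
precision is lost to the nuisance parameter, and whether the posterior
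recovers what remains (see, e.g., Bickel and Kleijn (2012) \cite{BK}). For
densities with a jump, Kleijn and Knapik \cite{KK} prove a
Bernstein--von~Mises theorem with rate $n^{-1}$ and an exponential limit,
starting from local asymptotic exponentiality (LAE) \cite{IH}. Mixture priors
in LAE models are considered in \cite{BRSM}. In the setting of \cite{KK}, the
position of the jump is a function of the parameter of interest alone, and
nothing is lost: the limit is the one obtained when the nuisance is known.

The frontier models that motivate \cite{KK} are of another kind, because an
unknown function is part of the boundary. In this paper both questions are
answered for the partially linear frontier,
\begin{equation}\label{eq:model}
  Y_i=\theta^\top Z_i+f(x_i)+\varepsilon_i,\qquad \varepsilon_i\ge0,
  \qquad i=1,\ldots,n,
\end{equation}
in which $f$ and the error density $\eta$ are nonparametric.

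An elementary case indicates what to expect. Suppose that $f$ is constant on a
block of $b$ observations and that the errors are exponential with rate
$\gamma$. If the constant is integrated out, the log-likelihood of the block
becomes, up to an additive constant,
\[
  \gamma b\Bigl(\min_i\,(Y_i-\theta^\top Z_i)
   -\frac1b\sum_i(Y_i-\theta^\top Z_i)\Bigr).
\]
Its gradient at the true $\theta$ is $-\gamma b(Z_I-\bar Z)$, where $I$ marks
the smallest error. The sum over many blocks obeys a central limit theorem,
so the limit should be normal. Longer blocks give more information, until the
variation of $f$ within a block is comparable to the gaps between the smallest
errors. From then on the data no longer reveal $I$. We show that the
information is then multiplied by the probability that two independent
posterior guesses of $I$ agree. Minimising this probability over distributions
of local shapes of $f$ yields a constant $\kappa=\kappa(\beta,d)$. Over a
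H\"older ball of radius $L$, the asymptotic minimax covariance turns out to be
\begin{equation}\label{eq:bound}
  \kappa^{-1}\,L^{d/(\beta+d)}\,(n\gamma)^{-(2\beta+d)/(\beta+d)}\,\Sigma^{-1},
  \qquad \gamma=\eta(0),\quad \Sigma=\Var(Z_i).
\end{equation}

For parametric frontiers, the rate is $n^{-1}$ and efficiency of Bayes
estimators was established by Hirano and Porter (2003) \cite{HP} and
Chernozhukov and Hong (2004) \cite{CH}. Estimation of a nonparametric frontier
is treated in \cite{HvK}. The work closest to ours concerns linear functionals
of $f$, in models without a parametric part. Rei{\ss} and Selk (2017) \cite{RS}
obtain the minimax rate $n^{-(2\beta+1)/(2\beta+2)}$ for $d=1$ (see also
\cite{KT}), and unbiased estimators of minimal variance. Their minimax bounds
match up to a constant factor. Rei{\ss} and Schmidt-Hieber (2020) \cite{RSH}
prove a normal Bernstein--von~Mises theorem for $\int f$ in a Poisson model
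with piecewise constant boundary. They also show that, under histogram priors
of rate-optimal resolution, coverage tends to zero when the boundary is linear.
We know of no earlier sharp minimax bound for (\ref{eq:model}), nor of an
earlier posterior limit in this model.

The priors used here let the data determine the distribution of the local
shapes of $f$. This is what makes the spread of the posterior agree with the
sampling variance of its centre. Treating fixed incidental parameters as a
sample from an unknown distribution is an old idea
\cite{KW,BKl,Pf,St}, and Bernstein--von~Mises theorems for regular
semiparametric mixtures are found in \cite{FNV}. The principle that least
Fisher information yields a minimax bound is familiar from Huber (1964)
\cite{Hu}. Two further difficulties arise in the present problem. The curvature
of the likelihood comes from rare near-ties between residuals, and has to be
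controlled over an infinite-dimensional set of mixtures. Moreover, least
favourable local shapes have to be joined into a single H\"older function
without revealing more about $\theta$ at the seams.

Section~\ref{sec:model} describes the model and the priors, and
Section~\ref{sec:main} states the results. In Section~\ref{sec:steps} they are
derived from a series of lemmas, which are proved in Section~\ref{sec:proofs}.

\subsection*{Notation and conventions}
The Euclidean norm is $|\cdot|$, and H\"older constants refer to the exponent
$\beta$. The integral of $X$ under a measure $P$ is written $PX$. For a vector
$y$ we put $y^\circ=y-\min_iy_i$. Sets of probability measures carry the weak
topology. The positive constants $c,C$, and those implicit in $O(\cdot)$, do
not depend on $n$ or on the parameter values. They may depend on the block
volume $T$ introduced below, except in Subsections~\ref{sub:lower}
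and~\ref{sub:lowerproofs}.

\section{Partially linear frontiers and their local shapes}\label{sec:model}

\subsection{The model}
In (\ref{eq:model}), let $\theta\in\RR^k$ and let $x_1,\ldots,x_n$ be the
centres of the $n=n_1^d$ cells of a regular grid on $[0,1]^d$. The frontier
belongs to
\[
  \scrF=\{f:\ |f(x)-f(x')|\le L|x-x'|^\beta\},\qquad 0<\beta\le1,
\]
and is extended to $\RR^d$ with the same constant. The covariates are
$Z_i=\mu(x_i)+U_i$, where the $U_i$ are i.i.d., bounded and centred, with
non-singular covariance $\Sigma$. The trend $\mu$ is Lipschitz if $d=1$ and
constant if $d\ge2$. Neither $\mu$ nor the law of $U_i$ needs to be known.

The errors are i.i.d.\ and independent of the covariates. Fix $A\ge1$. Their
density belongs to the set $H$ of densities $\eta=e^{-W_\eta}$ on $[0,\infty)$
for which $\sigma_\eta=W_\eta'$ is $A$-Lipschitz with values in $[1/A,A]$. This
is essentially the nuisance space of \cite[Section~2.1]{KK}, with a Lipschitz
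condition added. It is compact for locally uniform convergence of
$\sigma_\eta$, and errors from $H$ satisfy $P(\varepsilon>x)\le e^{-x/A}$. Fix
$\gamma\in[1/A,A]$. The set $H_\gamma=\{\eta\in H:\eta(0)=\gamma\}$ contains
the exponential density of rate $\gamma$.

The horizontal scale, the vertical scale and the rate of the problem are
\begin{equation}\label{eq:scales}
  h=(n\gamma L)^{-1/(\beta+d)},\qquad a=Lh^\beta,\qquad r_n=ah^{d/2}.
\end{equation}
Note that $\gamma a=1/(nh^d)$ is the volume of a design cell after division of
$x$ by $h$.

\subsection{A Poisson experiment for one block}
Given $T>0$, let $\lambda=T^{1/d}$ and $\bbS=[0,\lambda]^d$. A \emph{shape} is
a function $g$ on $\bbS$ with H\"older constant at most $1$ and $\int g=0$.
The set $\scrG$ of shapes is compact in the uniform norm. For a configuration
$\omega=\{(s_i,y_i)\}$ of points in $\bbS\times\RR$, put
\[
  m_g(\omega)=\min_i\,(y_i-g(s_i)),
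\]
and let $I_g(\omega)$ be the first minimising index. This is the point that is
touched first when the graph of $g$ is raised from below. For a probability
measure $Q$ on $\scrG$, define
\[
  \ell_Q(\omega)=\int e^{Tm_g(\omega)}\,dQ(g),\qquad
  w_i(Q,\omega)=\frac{1}{\ell_Q(\omega)}
  \int\1\{I_g(\omega)=i\}\,e^{Tm_g(\omega)}\,dQ(g).
\]
Draw $g$ from $Q$, let $\omega$ be a Poisson process of unit intensity on
$\{(s,y):y\ge g(s)\}$, and set
\begin{equation}\label{eq:J}
  J_T(Q)=T\,E\sum_iw_i(Q,\omega)^2,\qquad \kappa_T=\min_QJ_T(Q).
\end{equation}
By Lemma~\ref{lem:limit}, $J_T$ is continuous, so the minimum is attained and
is positive. The likelihood of $g+c$, integrated over the level $c$, is
proportional to $e^{Tm_g(\omega)}$. Thus $J_T(Q)/T$ is the probability that two
posterior draws touch $\omega$ at the same point.

\subsection{Hierarchical priors}\label{sub:prior}
Group the design cells into as many cubic blocks of
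$b=\lfloor n_1h\lambda\rfloor^d$ cells as fit into $[0,1]^d$, say $N$. The
remaining observations, a vanishing fraction, are not used. Then
\[
  \gamma ab\to T,\qquad NTh^d\to1.
\]
The design points of block $j$ are $o_j+hs_i$, $i\le b$, where $o_j$ is its
corner and the points $s_i\in\bbS$ do not depend on $j$. On this block the
prior puts
\[
  f(o_j+hs)=c_j+a\,g_j(s).
\]
The levels $c_j$ have flat priors, and given $Q$ the shapes $g_j$ are i.i.d.\
from $Q$. The parameters $\theta$, $\eta$ and $Q$ are independent, with priors
subject to the following conditions.
\begin{itemize}
\item[(P1)] The prior for $\theta$ has a continuous density that is positive on
a compact set $\Theta_0$ with non-empty interior.
\item[(P2)] The prior for $\eta$ has support $H$.
\item[(P3)] $Q$ is drawn from a fixed prior of full support on the probability
measures on $\scrG$, and is then pushed forward by a rounding map
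$\scrG\to\scrG_n$. The map moves shapes by $o(1)$ uniformly, and
$\scrG_n\subset\scrG$ is finite with $\log|\scrG_n|=o(\sqrt N)$.
\end{itemize}
Rounding maps exist by compactness. Any Dirichlet process whose base measure
has support $\scrG$ can be used in (P3). The construction does not require
knowledge of $\gamma$: in the original units, one takes blocks of side
$Bn^{-1/(\beta+d)}$ and shapes with H\"older constant $L$, which corresponds to
$T=B^d(\gamma L)^{d/(\beta+d)}$.

\section{Main results}\label{sec:main}

The true parameter $(\theta_0,f_0,\eta_0)\in\Theta_0\times\scrF\times H_\gamma$
may vary arbitrarily with $n$, so the limits below are uniform over this set.
Let $g_{0j}\in\scrG$ be the function $s\mapsto f_0(o_j+hs)/a$ minus its mean,
and let
\[
  Q_n=\frac1N\sum_{j=1}^N\delta_{g_{0j}}
\]
be the empirical distribution of the true shapes. Index the observations by
block, and put $y_{ji}=(Y_{ji}-\theta_0^\top Z_{ji})/a$. A vector $y\in\RR^b$
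is identified with the configuration $\{(s_i,y_i)\}$. Define
\[
  \Xi_n=-Th^{d/2}\sum_{j=1}^N\sum_{i=1}^bw_i(Q_n,y_j)\,U_{ji},\qquad
  V_n=\bigl(J_T(Q_n)\Sigma\bigr)^{-1},\qquad \Delta_n=V_n\Xi_n.
\]

\begin{theorem}[Bernstein--von~Mises]\label{thm:bvm}
Fix $T>0$ and assume (P1)--(P3). Then
\[
  \sup_B\Bigl|\,\Pi\bigl(r_n^{-1}(\theta-\theta_0)\in B\bigm|Y,Z\bigr)
  -N_{\Delta_n,V_n}(B)\Bigr|\longrightarrow0
\]
in probability, and $V_n^{-1/2}\Delta_n$ converges weakly to the standard
normal distribution on $\RR^k$. Furthermore,
$(T\Sigma)^{-1}\le V_n\le(\kappa_T\Sigma)^{-1}$.
\end{theorem}

Convergence of the marginal posterior at rate $r_n$ is part of the conclusion.
The true frontier is deterministic, and no self-similarity is required of it.

For $\zeta\in\RR^k\setminus\{0\}$ and $M>0$, consider the minimax risk
\[
  \scrR_n(M)=\inf_{\hat\theta}\ \sup_{\Theta_0\times\scrF\times H_\gamma}
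  E\Bigl[M^2\wedge r_n^{-2}\bigl(\zeta^\top(\hat\theta-\theta)\bigr)^2\Bigr],
\]
where the infimum is over all estimators.

\begin{theorem}[Efficiency bound]\label{thm:minimax}
The limit $\kappa=\lim_{T\to\infty}\kappa_T$ exists, equals $\sup_T\kappa_T$
and lies in $(0,\infty)$. Moreover,
\[
  \lim_{M\to\infty}\liminf_{n\to\infty}\scrR_n(M)
  =\lim_{M\to\infty}\limsup_{n\to\infty}\scrR_n(M)
  =\frac{\zeta^\top\Sigma^{-1}\zeta}{\kappa}.
\]
The same holds when the errors are known to be exponential with rate $\gamma$.
\end{theorem}

This is the precise form of (\ref{eq:bound}). In the minimax sense, ignorance
of the error density costs nothing, and the whole loss is due to the frontier.

\begin{corollary}\label{cor:main}
For fixed $T$, equal-tailed credible intervals for $\zeta^\top\theta$ have
their nominal asymptotic coverage, uniformly over
$\Theta_0\times\scrF\times H_\gamma$. The posterior median of
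$\zeta^\top\theta$ has asymptotic maximal risk at most
$\zeta^\top\Sigma^{-1}\zeta/\kappa_T$ for every $M$. There is a sequence
$T_n\to\infty$ along which the coverage statement persists and the posterior
median attains the bound of Theorem~\ref{thm:minimax}.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:bvm}, posterior quantiles of
$\zeta^\top(\theta-\theta_0)/r_n$ differ by $o_P(1)$ from those of the normal
approximation. This gives the assertions for fixed $T$. The convergence is
uniform in the true parameter for each integer $T$, so it persists if $T$
increases slowly enough with $n$. Finally, $\kappa_T\to\kappa$.
\end{proof}

The priors use $\beta$ and $L$, and adaptation to unknown smoothness is not
claimed. The constant $\kappa$ is characterised by (\ref{eq:J}); we do not
have a closed form for it.

\section{Asymptotic posterior normality and efficiency}\label{sec:steps}

We first reduce the likelihood of a block to the quantities of the Poisson
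experiment. Next we localise the posterior and expand the likelihood
integrated over the nuisance. The last subsection concerns the lower bound.

By compactness, it suffices to prove Theorem~\ref{thm:bvm} along subsequences
on which $\theta_0$ converges, $\eta_0\to\eta_\infty$ and $Q_n\to Q_\infty$.
We use the local parameters
\[
  u=(\theta-\theta_0)/r_n,\qquad t=(\theta-\theta_0)/a=h^{d/2}u,
\]
for which $NT|t|^2=(1+o(1))|u|^2$. We write $g_i=g(s_i)$ and
$e_i=\varepsilon_i/a$ within a generic block, and $Ut$ for the vector
$(U_i^\top t)_{i\le b}$. Up to an additive constant, $y_j=g_{0j}+e_j$. In
particular, \emph{the vectors $y_j$ are independent of the covariates}. Let
$P_g$ be the joint law of $y=g+e$ and $U$ under $\eta_0$, and let
$P_Q=\int P_g\,dQ(g)$. For functions that are invariant under addition of a
constant to $y$, the average of the expectations over the $N$ blocks is the
$P_{Q_n}$-expectation. Expectation over the covariates alone is denoted $E_U$.

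\subsection{The likelihood of a block}
Integration over the level gives
\begin{equation}\label{eq:p}
  p_{\eta,g}(y)=\int_\RR\prod_{i=1}^ba\,\eta\bigl(a(y_i-g_i-c)\bigr)\,dc
  =a^b\int_0^\infty\exp\Bigl(-\sum_iW_\eta(\tilde\varepsilon_i)\Bigr)dv,
\end{equation}
where $\tilde\varepsilon_i=a(y_i-g_i-m_g(y)+v)\ge0$. This is the density of $y$
modulo constants, and it is positive and bounded. Put
$p_{\eta,Q}=\int p_{\eta,g}\,dQ(g)$. The posterior for $(\theta,\eta,Q)$ is
proper, with likelihood $\prod_jp_{\eta,Q}(y_j-Z_jt)$.

Given $(\eta,Q,y)$, let $\nu$ be the probability measure for $(g,v)$
proportional to $\exp(-\sum_iW_\eta(\tilde\varepsilon_i))\,dQ(g)\,dv$. Put
$\alpha_i=a\sigma_\eta(\tilde\varepsilon_i)$ and $\tau=\sum_i\alpha_i$, so that
$c\le\tau\le C$. Let $\gamma_\eta=\int\sigma_\eta\,\eta_0$, and note that
$\gamma_{\eta_0}=\gamma$. Remainders are expressed through the bounded
quantities
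\begin{align*}
  R(y)&=\sup_{\eta\in H}\ \sup_{g\in\scrG\cup\{1\}}
   \Bigl|\frac1b\sum_ig_i\bigl(\sigma_\eta(ay_i^\circ)-\gamma_\eta\bigr)\Bigr|,
  \qquad
  R'(y,U)=\sup_{\eta\in H}\Bigl|\frac1b\sum_i\sigma_\eta(ay_i^\circ)U_i\Bigr|,\\
  \err&=R(y)+|\gamma_\eta-\gamma|+a+|\gamma ab-T|
   +\sup_{g\in\scrG}\Bigl|\frac1b\sum_ig_i\Bigr|.
\end{align*}
The last three terms of $\err$ are deterministic and tend to zero.

\begin{lemma}\label{lem:block}
The following hold uniformly in $\eta$, $Q$ and $y$.
\begin{itemize}
\item[(i)] $\log p_{\eta,g}(y)$ is $C$-Lipschitz in $y$ and in $g$, for the
uniform norms.
\item[(ii)] For $z\in\RR^b$, $p_{\eta,Q}(y+z)/p_{\eta,Q}(y)=\nu e^X$, where
\[
  X=\tau\bigl(m_g(y+z)-m_g(y)\bigr)-\sum_i\alpha_iz_i+O(a\|z\|_\infty^2).
\]
\item[(iii)] Under $\nu$, the shape $g$ has $Q$-density
$e^{Tm_g(y)+O(\err)}/\ell_Q(y)$, and $\nu(|\tau-T|\mid g)=O(\err)$.
\item[(iv)] With $c_\eta(y)=b\log a-\log T-\sum_iW_\eta(ay_i^\circ)$,
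\[
  \log p_{\eta,Q}(y)=c_\eta(y)+\log\ell_Q(y^\circ)+O(\err).
\]
For $t$ in a fixed bounded set,
\[
  \log p_{\eta,Q}(y-Ut)=c_\eta(y)+\log\ell_Q(y^\circ-Ut)+O(\err+R').
\]
\end{itemize}
\end{lemma}

Mixing distributions are compared in the pseudo-metric
\[
  \rho(Q,Q')=\sup_\omega\bigl|\log\ell_Q(\omega)-\log\ell_{Q'}(\omega)\bigr|,
\]
where $\omega$ ranges over non-empty finite configurations. We may take the
lowest point of $\omega$ at height zero. The functions
$g\mapsto e^{Tm_g(\omega)}$ are then uniformly Lipschitz and bounded away from
zero and infinity. Hence $\rho$ is weakly continuous. Let $\gap_g(y)$ be the
difference between the two smallest values among the $y_i-g_i$.

\begin{lemma}\label{lem:limit}
Let $Q_n\to Q_\infty$ be any weakly convergent sequence.
\begin{itemize}
\item[(i)] $J_T(Q_n)$ and $TP_{Q_n}|w(Q_n,y)|^2$ both converge to
$J_T(Q_\infty)$.
\item[(ii)] $P_{Q_n}\log\bigl(\ell_Q(y-Ut)/\ell_{Q_\infty}(y)\bigr)$ converges
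to a continuous function $K(t,Q)\le0$. It vanishes if and only if $t=0$ and
$\rho(Q,Q_\infty)=0$.
\item[(iii)] If $0<s\le1$ and $\rho(Q,Q')\le s^2$, then for all $y$,
\[
  \|w(Q,y)-w(Q',y)\|_1\le Cs+C\,Q'\{g:\gap_g(y)\le s\}.
\]
\end{itemize}
\end{lemma}

The minimum is not differentiable in $t$. Its deviation from linearity is
\[
  D_g=m_g(y)-U_{I_g(y)}^\top t-m_g(y-Ut),\qquad \bar D_g(y,t)=E_UD_g.
\]
Since the covariates are bounded,
\begin{equation}\label{eq:D}
  0\le D_g\le C|t|\,\1\{\gap_g(y)\le C|t|\}.
\end{equation}

\begin{lemma}[Near-ties]\label{lem:ties}
Uniformly in $g$, $Q$ and $s>0$,
\begin{equation}\label{eq:ties}
  P_Q(R+R')=o(1),\qquad P_Q(\gap_g\le s)\le Cs,\qquad
  P_Q\bigl(R\,\1\{\gap_g\le s\}\bigr)\le o(1)\,s.
\end{equation}
If $\delta_n\to0$, then uniformly in $g$, $Q$ and $|t|\le\delta_n$,
\begin{equation}\label{eq:curv}
  P_Q\Bigl(\frac{e^{Tm_g(y)}}{\ell_Q(y)}\,\bar D_g(y,t)\Bigr)
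  =\frac T2\,t^\top\Sigma t+o(|t|^2).
\end{equation}
\end{lemma}

Identity (\ref{eq:curv}) takes the place of the information equality. It
requires the $Q$ in the denominator to match the $Q$ that generates the data.
This is the reason for giving $Q$ a prior.

\subsection{Posterior convergence}
\begin{lemma}\label{lem:cons}
There is a sequence $\delta_n\downarrow0$ such that the posterior probability
of $\{|t|\le\delta_n,\ (\eta,Q)\in\scrN_n\}$ tends to one in probability, where
\[
  \scrN_n=\{(\eta,Q):\ |\gamma_\eta-\gamma|\le\delta_n,\
  \rho(Q,Q_n)\le\delta_n,\ Q(\scrG_n)=1\}.
\]
\end{lemma}

No rate for $\delta_n$ is needed in what follows.

\subsection{Marginal posterior asymptotic normality}
Let $\Pi_n^0$ be the posterior for $(\eta,Q)$ given $\theta=\theta_0$,
conditioned on $\scrN_n$. It is a function of $y_1,\ldots,y_N$ only. Define
\[
  G_n(u)=\1\{|t|\le\delta_n\}\,e^{-u^\top\Xi_n}
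  \int\prod_{j=1}^N\frac{p_{\eta,Q}(y_j-U_jt)}{p_{\eta,Q}(y_j)}\,
  d\Pi_n^0(\eta,Q),
\]
and put $q(u)=\frac12J_T(Q_\infty)\,u^\top\Sigma u$.

\begin{lemma}[Integrated local asymptotic normality]\label{lem:lan}
For every $M>0$, $\int e^{M|u|}\,|G_n(u)-e^{-q(u)}|\,du\to0$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
The vector $\Xi_n$ is a sum over blocks of independent centred terms of size
$O(N^{-1/2})$. Its covariance is $NT^2h^dP_{Q_n}|w(Q_n,y)|^2\,\Sigma$, which
tends to $J_T(Q_\infty)\Sigma$ by Lemma~\ref{lem:limit}(i). Lindeberg's theorem
gives the limit law of $V_n^{-1/2}\Delta_n$. The bounds on $V_n$ follow from
$\kappa_T\le J_T\le T$.

The oscillation of $\mu$ over a block is $o(h^{d/2})$. By
Lemma~\ref{lem:block}(i) and invariance under addition of constants, replacing
all $Z_j$ by $U_j$ changes the log-likelihood by $o(N|t|h^{d/2})=o(|u|)$. By
Lemma~\ref{lem:cons} we may condition the posterior on
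$\{|t|\le\delta_n\}\times\scrN_n$. In view of (P1), the density of $u$ is then
proportional to
\[
  \exp\bigl(u^\top\Xi_n+o(1+|u|)\bigr)\,G_n(u),
\]
with a remainder that is uniform on the support of $G_n$. Since $\Xi_n$ is
tight, Lemma~\ref{lem:lan} shows that the $L_1$-distance between this function
and $\exp(u^\top\Xi_n-q(u))$ tends to zero in probability. The integral of the
latter is bounded away from zero. Normalise, and use
$J_T(Q_n)\to J_T(Q_\infty)$.
\end{proof}

\subsection{Least favourable frontiers}\label{sub:lower}
In this subsection the errors are exponential, so the $e_i$ have rate
$\gamma a$. Random functions are independent of the errors. For a random vector
$y$ with Lebesgue density $p$, let
\[
  \Inf_i(y)=\int(\partial_ip)^2/p
\]
be the Fisher information for a shift of the $i$-th coordinate. Markov kernels
do not increase Fisher information. Hence $\Inf_i(y)$ does not increase if
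\begin{itemize}
\item[(a)] an independent vector is added to $y$, or
\item[(b)] the coordinates other than $y_i$ are replaced by a randomised
function of themselves. This includes deleting some of them and appending
independent ones.
\end{itemize}

The first step is to confine a least favourable prior for one block to a thin
tube, at little cost in information.

\begin{lemma}\label{lem:tube}
Let $\delta,\ep>0$. For all large $T$ and all $n\ge n(T)$, there are a random
function $\Phi$ and a fixed function $\Phi_0$ on $\bbS$, both with H\"older
constant at most $1$, such that $\|\Phi-\Phi_0\|_\infty\le4\delta\lambda^\beta$
almost surely, and $y=(\Phi(s_i)+e_i)_{i\le b}$ satisfies
\[
  \sum_{i\le b}\Inf_i(y)\le T\bigl((1+\ep)\kappa_T+\ep\bigr).
\]
\end{lemma}

The second step joins such tubes together.

\begin{lemma}\label{lem:glue}
For a random function $F$ on $\RR^d$, put
$\Inf(F)=h^d\sum_{i\le n}\Inf_i(y)$, where $y=(F(x_i/h)+e_i)_{i\le n}$.
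\begin{itemize}
\item[(i)] There is an $F$ with H\"older constant at most $1$ such that
$\Inf(F)\le C$ for large $n$.
\item[(ii)] Let $\ep>0$. For all large $T$ and all $n\ge n(T)$, there is an $F$
with H\"older constant at most $1+\ep$ such that
$\Inf(F)\le(1+\ep)\kappa_T+\ep$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $v_\zeta=\zeta^\top\Sigma^{-1}\zeta$, and denote the two iterated limits by
$\scrR_*\le\scrR^*$. Theorem~\ref{thm:bvm}, applied to the posterior median,
gives
\begin{equation}\label{eq:upper}
  \scrR^*\le v_\zeta/\kappa_T\qquad\text{for every }T.
\end{equation}

For the lower bound we use the van Trees argument \cite{GL}. Fix $\ep>0$, and
define $h$, $a$ and $r_n$ with $L/(1+2\ep)$ in place of $L$. This multiplies
$r_n$ by a factor that tends to one as $\ep\to0$. Take $F$ from
Lemma~\ref{lem:glue}, an interior point $\theta_*$ of $\Theta_0$, and an
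independent variable $\xi$ with a compactly supported density $\pi$ of Fisher
information at most $\ep$. Set
\[
  \theta=\theta_*+r_n\xi\,\Sigma^{-1}\zeta,\qquad
  f(x)=aF(x/h)-(\theta-\theta_*)^\top\mu(x).
\]
For large $n$, $(\theta,f)\in\Theta_0\times\scrF$. With $y$ as in
Lemma~\ref{lem:glue} and $z_i=h^{d/2}U_i^\top\Sigma^{-1}\zeta$,
\[
  (Y_i-\theta_*^\top Z_i)/a=y_i+\xi z_i.
\]
If $p$ is the density of $y$, the logarithmic derivative in $\xi$ of the joint
density of $\xi$ and the data is
$S=(\pi'/\pi)(\xi)-\sum_iz_i\,\partial_i\log p(y)$. The $z_i$ are centred,
mutually independent and independent of $(\xi,y)$. Therefore
$ES^2\le\ep+v_\zeta\Inf(F)$.

Given an estimator, let $X=\zeta^\top(\hat\theta-\theta)/r_n$, and let $X_M$ be
its projection on $[-M,M]$. For fixed data, $\partial X/\partial\xi=-v_\zeta$.
Integration by parts gives $E(X_MS)=v_\zeta P(|X|<M)$. By the inequalities of
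Markov and Cauchy--Schwarz,
\[
  v_\zeta^2\bigl(1-EX_M^2/M^2\bigr)^2
  \le EX_M^2\,\bigl(\ep+v_\zeta\Inf(F)\bigr).
\]
Let $n\to\infty$ and then $M\to\infty$. Part (i) of Lemma~\ref{lem:glue} gives
$\scrR_*>0$, so $\sup_T\kappa_T<\infty$ by (\ref{eq:upper}). Part (ii) gives,
after $\ep\to0$, that $\scrR_*\ge v_\zeta/\liminf_T\kappa_T$. Together with
(\ref{eq:upper}), this forces $\liminf_T\kappa_T=\sup_T\kappa_T$ and proves the
formula. Only exponential errors were used in the lower bound, which proves
the last assertion.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:block}--\ref{lem:ties}}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Part (i) follows from (\ref{eq:p}), since $W_\eta$ is $A$-Lipschitz and
$ab\le C$. Replacing $y$ by $y+z$ adds $a(z_i-m_g(y+z)+m_g(y))$ to
$\tilde\varepsilon_i$. Taylor's formula and $ba^2\le Ca$ give (ii).

We have $\tilde\varepsilon_i=ay_i^\circ+a(v-g_i-m_g(y^\circ))$, where $g_i$ and
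$m_g(y^\circ)$ are bounded. The Lipschitz property of $\sigma_\eta$ and the
definition of $R$ yield
\begin{equation}\label{eq:tau}
  |\tau-T|\le C(\err+av),\qquad
  \Bigl|\sum_i\alpha_iU_i\Bigr|\le C(R'+a+av).
\end{equation}
At $v=0$,
\begin{align*}
  \sum_i\bigl(W_\eta(\tilde\varepsilon_i)-W_\eta(ay_i^\circ)\bigr)
  &=-a\sum_i\sigma_\eta(ay_i^\circ)\bigl(g_i+m_g(y^\circ)\bigr)+O(a)\\
  &=-Tm_g(y^\circ)+O(\err).
\end{align*}
The derivative of $\sum_iW_\eta(\tilde\varepsilon_i)$ in $v$ is
$\tau\in[c,C]$. So, given $g$, the $\nu$-density of $v$ is at most $Ce^{-cv}$,
and by (\ref{eq:tau}),
\[
  \int_0^\infty\exp\Bigl(-\int_0^v\tau\Bigr)dv=T^{-1}e^{O(\err)}.
\]
Hence $\log p_{\eta,g}(y)=c_\eta(y)+Tm_g(y^\circ)+O(\err)$. This proves (iii)
and the first formula of (iv). For the second, apply (ii) with $z=-Ut$. Then
$X$ is bounded, and by (\ref{eq:tau}) it differs from $T(m_g(y-Ut)-m_g(y))$ by
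$O(\err+R')$ in $L_1(\nu)$. Now use (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
By Lemma~\ref{lem:block}(i), $p_{\eta_0,Q}/p_{\eta_0,g}\le C$. So it suffices
to prove (\ref{eq:ties}) under $P_g$. Under this law,
$ay_i^\circ=\varepsilon_i+O(a+\min_l\varepsilon_l)$, and
$E\min_l\varepsilon_l\le A/b$.

If $ay_i^\circ$ is replaced by $\varepsilon_i$, the averages that define $R$
and $R'$ are centred, with variance $O(1/b)$ for fixed $(\eta,g)$. The shapes
are totally bounded in the uniform norm, as are the restrictions of the bounded
functions $\sigma_\eta$ to any compact interval. The error laws are uniformly
tight. Approximation by finite nets thus shows that the suprema tend to zero in
mean, which is the first assertion.

Omitting the $l$-th term changes an average by $O(1/b)$. Consequently
$R\le R_l$ for a variable $R_l$ that does not depend on $e_l$, with
$\max_lER_l\to0$. Under $P_g$, the event $\{\gap_g\le s\}$ is contained in
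\[
  \bigcup_{l\le b}\Bigl\{0\le e_l-\min_{i\ne l}e_i\le s\Bigr\}.
\]
The density of $e_l$ is at most $\gamma a$. Integrating over $e_l$ first, we
bound the remaining two quantities in (\ref{eq:ties}) by $\gamma abs$ and
$\gamma abs\max_lER_l$.

By Lemma~\ref{lem:block}(iv) with $\eta=\eta_0$,
\[
  \frac{p_{\eta_0,Q}(y)}{p_{\eta_0,g}(y)}\,\frac{e^{Tm_g(y)}}{\ell_Q(y)}
  =1+O(R(y))+o(1).
\]
With (\ref{eq:D}) and (\ref{eq:ties}), this shows that the left-hand side of
(\ref{eq:curv}) equals $P_g\bar D_g+o(|t|^2)$. Put $S(x)=P(e_1>x)$ and
$S_t(x)=ES(x+U_1^\top t)$. Since $U_{I_g}$ is centred,
\[
  P_g\bar D_g=E\min_ie_i-E\min_i\,(e_i-U_i^\top t)
  =\int_\RR\bigl(S(x)^b-S_t(x)^b\bigr)\,dx.
\]
The function $S(x)+\gamma ax_+$ is constant for $x\le0$, and its derivative is
$Ca^2$-Lipschitz on $\RR$. Hence
\[
  S(x)-S_t(x)=\gamma a\,k_t(x)+O(a^2|t|^2)\,\1\{x\ge-C|t|\},
\]
where $k_t(x)=E(x+U_1^\top t)_+-x_+$. The function $k_t$ is non-negative,
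vanishes for $|x|>C|t|$, and has integral $t^\top\Sigma t/2$. By the mean value
theorem, $S^b-S_t^b=b\tilde S^{b-1}(S-S_t)$ with $\tilde S$ between $S$ and
$S_t$. The factor $\tilde S(x)^{b-1}$ is at most $Ce^{-cx_+}$, and tends to one
uniformly on $|x|\le C\delta_n$. The integral is therefore
$(\gamma ab/2)(1+o(1))\,t^\top\Sigma t+O(a|t|^2)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Each $s_i$ represents a cell of volume $\gamma a$, and $e_i$ has density
$\gamma a(1+o(1))$ on bounded subsets of $[0,\infty)$. So the points
$(s_i,e_i,U_i)$ converge in law to a Poisson process of unit intensity on
$\bbS\times[0,\infty)$, with independent marks distributed as $U_1$. Use an
almost sure representation in which these points, ordered by height, converge,
as does the shape drawn from $Q_n$. Call the limiting configuration $\omega$.
Only points within a bounded vertical distance of the lowest one enter the
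functionals considered, and these are finite in number.

(i) By Fubini's theorem, almost surely the minimiser in $m_g(\omega)$ is unique
for $Q_\infty$-almost every $g$. At such $g$, the integrand in the definition
of $w_i$ is jointly continuous in the shape and the points. Hence
$w(Q_n,y)\to w(Q_\infty,\omega)$, and bounded convergence applies. The same
argument, with Poisson points for every $n$, gives $J_T(Q_n)\to J_T(Q_\infty)$.

(ii) For bounded $t$, the log-ratio is bounded and equicontinuous in $(t,Q)$.
It follows that the limit is the continuous function $K(t,Q)=E\log\Lambda$,
where $\Lambda=\ell_Q(\omega-Ut)/\ell_{Q_\infty}(\omega)$. Given $U$, both
$p_{\eta_0,Q}(\cdot-Ut)$ and $p_{\eta_0,Q_\infty}$ are positive probability
densities modulo constants. Their ratio therefore has $P_{Q_\infty}$-mean one.
Lemma~\ref{lem:block}(iv), (\ref{eq:ties}) and bounded convergence give
$E\Lambda=1$. By Jensen's inequality, $K\le0$, with equality exactly when
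\begin{equation}\label{eq:equal}
  \ell_Q(\omega-Ut)=\ell_{Q_\infty}(\omega)\quad\text{almost surely}.
\end{equation}

Suppose that $t\ne0$. Given $\omega$, with positive probability all relevant
marks satisfy $U_i^\top t>0$, and then $\ell_Q(\omega-Ut)<\ell_Q(\omega)$. With
positive probability they all satisfy $U_i^\top t<0$, and the inequality is
reversed. This contradicts (\ref{eq:equal}), whose right-hand side does not
involve the marks.

Suppose that $t=0$. Raise a given finite configuration until it lies above all
shapes. With positive probability, $\omega$ has one point close to each of its
points and no other points below a prescribed height. By continuity,
(\ref{eq:equal}) extends to the given configuration. Thus $\rho(Q,Q_\infty)=0$.
The converse is clear.

(iii) Let $B\subset\{1,\ldots,b\}$, and write $w_B=\sum_{i\in B}w_i$. The
difference $m_g(y+s\1_B)-m_g(y)$ lies in $[0,s]$. It is zero if $I_g\notin B$,
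and equals $s$ if $I_g\in B$ and $\gap_g>s$. Put
$\pi_s=Q'\{g:\gap_g(y)\le s\}$. Since $e^{Tm_g}/\ell_{Q'}\le C$,
\begin{align*}
  1+(e^{Ts}-1)\bigl(w_B(Q',y)-C\pi_s\bigr)
  &\le\frac{\ell_{Q'}(y+s\1_B)}{\ell_{Q'}(y)}
  \le e^{2s^2}\,\frac{\ell_Q(y+s\1_B)}{\ell_Q(y)}\\
  &\le e^{2s^2}\bigl(1+(e^{Ts}-1)\,w_B(Q,y)\bigr).
\end{align*}
So $w_B(Q',y)-w_B(Q,y)\le Cs+C\pi_s$. Take the maximum over $B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cons}}

\emph{Step 1: $t$ is bounded.} Write $t=|t|\zeta$ with $|\zeta|=1$. Let
$\bar u(\zeta)$ be the maximum of $x^\top\zeta$ over the support of $U_1$.
Since $U_1$ is centred and $\Sigma$ is non-singular, $\bar u(\zeta)\ge c$. Put
\[
  k_{ji}=\bar u(\zeta)-U_{ji}^\top\zeta\ge0,\qquad
  M_j(t)=\min_i\,(e_{ji}+|t|k_{ji}),
\]
so that $(e_j-U_jt)_i^\circ=e_{ji}+|t|k_{ji}-M_j(t)$. Parts (i) and (iv) of
Lemma~\ref{lem:block} give, uniformly in $(t,\eta,Q)$,
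\begin{equation}\label{eq:crude}
  \log p_{\eta,Q}(y_j-Z_jt)
  =b\log a-\sum_iW_\eta\bigl(a(e_j-U_jt)_i^\circ\bigr)+O(1)+o(|t|).
\end{equation}
Since $1/A\le W_\eta'\le A$, it follows that
\[
  \sum_j\log\frac{p_{\eta,Q}(y_j-Z_jt)}{p_{\eta,Q}(y_j)}
  \le CN+o(N|t|)-\frac{a|t|}{A}\sum_{j,i}k_{ji}+C\sum_jM_j(t).
\]
By the law of large numbers for the $U_{ji}$, we have $a\sum_{j,i}k_{ji}\ge cN$
for all $\zeta$, with probability tending to one. For $|t|\ge t_1\ge1$,
\[
  M_j(t)/|t|\le M_j^*:=\sup_{|\zeta|=1}M_j(t_1\zeta)/t_1\le C+\min_ie_{ji}.
\]
In particular, $M_j^*$ has bounded second moment.

Cover the support of $U_1$ by finitely many balls of radius $\delta$, each of
positive probability. If every ball contains some $U_{ji}$ with
$e_{ji}\le\delta t_1$, then $M_j^*\le3\delta$. This event has probability
arbitrarily close to one when $t_1$ and then $n$ are large. Hence
$\limsup_nEM_j^*\to0$ as $t_1\to\infty$. By Chebyshev's inequality, we can fix
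$t_1$ such that, with probability tending to one, the log-likelihood ratio is
at most $-cN$ for all $|t|\ge t_1$ and all $(\eta,Q)$.

For $|t|\le1/N$ the log-likelihood ratio is at least $-C$, by
Lemma~\ref{lem:block}(i). This set has prior mass at least $c(a/N)^k$. As $a$
and $N$ are of polynomial order in $n$, the posterior mass of $\{|t|\ge t_1\}$
tends to zero.

\emph{Step 2: the error density.} For $|t|\le t_1$, (\ref{eq:crude}) shows that
the log-likelihood divided by $Nb$ equals
\[
  \log a-\frac1{Nb}\sum_{j,i}W_\eta(\varepsilon_{ji})+O_P(1/b),
\]
uniformly in $(t,\eta,Q)$. The functions $W_\eta$ are equicontinuous and
satisfy $|W_\eta(x)|\le C(1+x)$. The average therefore converges to
$\int W_\eta\,\eta_\infty$, uniformly on $H$. This limit is continuous on the
compact set $H$, and has its unique minimum at $\eta_\infty$. By (P2), the
posterior concentrates on every neighbourhood of $\eta_\infty$. Since
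$\gamma_\eta-\gamma=\int(\sigma_\eta-\sigma_{\eta_0})\,\eta_0$, it concentrates
on $\{|\gamma_\eta-\gamma|\le\delta\}$ for every $\delta>0$.

\emph{Step 3: $t$ and the mixing distribution.} By Lemma~\ref{lem:block}(iv),
(\ref{eq:ties}) and Lemma~\ref{lem:limit}(ii),
\[
  \frac1N\sum_j\Bigl(\log p_{\eta,Q}(y_j-Z_jt)-c_\eta(y_j)
  -\log\ell_{Q_\infty}(y_j^\circ)\Bigr)=K(t,Q)+O(\delta)+o_P(1).
\]
By equicontinuity and compactness, this is uniform over $|t|\le t_1$, all $Q$,
and $|\gamma_\eta-\gamma|\le\delta$. The subtracted terms do not depend on
$(t,Q)$.

Fix $\ep>0$. On the compact set where $|t|\le t_1$ and
$|t|\vee\rho(Q,Q_\infty)\ge\ep$, we have $K\le-3c_\ep$ for some $c_\ep>0$. On a
neighbourhood of $(0,Q_\infty)$ we have $K\ge-c_\ep$. By (P1) and (P3), this
neighbourhood has prior mass at least $ca^k$. Take $\delta$ small compared to
$c_\ep$. With probability tending to one, the conditional posterior mass of the
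compact set is then at most $Ca^{-k}e^{-c_\ep N}$, for every $\eta$ with
$|\gamma_\eta-\gamma|\le\delta$. Finally, $\rho(Q_n,Q_\infty)\to0$. The lemma
follows when $\ep$ and $\delta$ decrease slowly enough with $n$. \qed

\subsection{Proof of Lemma~\ref{lem:lan}}

\emph{Step 1: events that depend on the $y_j$ only.} Put $w_j^0=w(Q_n,y_j)$ and
$\psi_g=e^{Tm_g}/\ell_{Q_n}$, so that $c\le\psi_g\le C$. By (\ref{eq:ties}),
Lemma~\ref{lem:limit}(i) and Chebyshev's inequality, the three quantities
\[
  \frac1N\sum_jR(y_j),\qquad
  \frac1N\sum_jQ_n\{g:\gap_g(y_j)\le\delta_n^{1/2}\},\qquad
  \Bigl|\frac TN\sum_j|w_j^0|^2-J_T(Q_\infty)\Bigr|
\]
tend to zero in probability. Let $B_n$ be events of probability tending to one
on which they are bounded by a deterministic null sequence.

Fix $\ep\in(0,1)$. For $0<|t|\le\delta_n$, let $B_n(t)$ be the event that, for
all $g\in\scrG_n$,
\[
  \Bigl|\sum_j\psi_g(y_j)\bar D_g(y_j,t)-\frac{NT}2\,t^\top\Sigma t\Bigr|
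  \le\ep N|t|^2,\qquad
  \sum_jR(y_j)\bar D_g(y_j,t)\le\ep N|t|^2.
\]
By Lemma~\ref{lem:ties}, for large $n$ the means of the two sums satisfy these
inequalities with $\ep/2$. The terms are independent and lie in $[0,C|t|]$, and
their variances add up to at most $CN|t|^3$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
  P\bigl(B_n(t)^c\bigr)\le4|\scrG_n|\exp(-c\ep^2N|t|).
\end{equation}

\emph{Step 2: expansion for a fixed nuisance parameter.} We work on
$B_n\cap B_n(t)$. All bounds are uniform in $(\eta,Q)\in\scrN_n$ and
$|t|\le\delta_n$. Let $\nu_j$ and $\err_j$ denote $\nu$ and $\err$ at $y_j$,
and let $w_j$ be the law of $I_g(y_j)$ under $\nu_j$. None of these depends on
the covariates. We have $\sum_j\err_j=o(N)$. Lemmas~\ref{lem:block}(iii)
and~\ref{lem:limit}(iii) give
\begin{equation}\label{eq:w}
  \sum_j\|w_j-w_j^0\|_1=o(N).
\end{equation}
Since $\rho(Q,Q_n)\le\delta_n$, Lemma~\ref{lem:block}(iii) also gives
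\[
  \nu_j(\tau\bar D_g)
  =\int\bigl(T\psi_g(y_j)+O(R(y_j))+o(1)\bigr)\bar D_g(y_j,t)\,dQ(g).
\]
The bounds that define $B_n(t)$ can be integrated against $Q$, because
$Q(\scrG_n)=1$. Hence, for large $n$,
\begin{equation}\label{eq:kink}
  \sum_j\nu_j(\tau\bar D_g)=\frac{NT^2}{2}\,t^\top\Sigma t+O(\ep N|t|^2).
\end{equation}

Apply Lemma~\ref{lem:block}(ii) to block $j$ with $z=-U_jt$. Writing
$I=I_g(y_j)$, we obtain $X=-TU_{jI}^\top t+X'$, where
\[
  X'=(T-\tau)U_{jI}^\top t+\sum_i\alpha_iU_{ji}^\top t-\tau D_g+O(a|t|^2).
\]
We have $\sum_i\alpha_i^2\le Ca$ and $D_g^2\le C|t|D_g$. With
Lemma~\ref{lem:block}(iii) and (\ref{eq:kink}), this yields
\begin{equation}\label{eq:Xp}
  \sum_jE_U\nu_j(X'^2)
  \le C|t|^2\sum_j\err_j+C|t|\sum_j\nu_j(\tau\bar D_g)=o(N|t|^2).
\end{equation}
Since $|X|\le C|t|$, the log-likelihood ratio of the block satisfies
\[
  \Lambda_j:=\log\nu_je^X=\nu_jX+\tfrac12\Var_{\nu_j}X+O(|t|^3).
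\]
The covariates are centred and independent, so
\begin{align*}
  E_U\nu_jX&=-\nu_j(\tau\bar D_g)+O(a|t|^2),\\
  E_U\Var_{\nu_j}(TU_{jI}^\top t)&=T^2(1-|w_j|^2)\,t^\top\Sigma t.
\end{align*}
By (\ref{eq:Xp}) and the Cauchy--Schwarz inequality, $X'$ contributes
$o(N|t|^2)$ to $\sum_jE_U\Var_{\nu_j}X$. In $\sum_jE_U\Lambda_j$, the leading
term of (\ref{eq:kink}) cancels against the $1$ in $1-|w_j|^2$. By (\ref{eq:w})
and the definition of $B_n$, what remains is
\[
  \sum_jE_U\Lambda_j
  =-\frac{T^2}{2}\,t^\top\Sigma t\sum_j|w_j|^2+O(\ep N|t|^2)
  =-q(u)+O(\ep|u|^2).
\]

Put $\Gamma_j=\Lambda_j+T\sum_iw_{ji}^0U_{ji}^\top t$, so that
$\sum_j\Gamma_j=\sum_j\Lambda_j-u^\top\Xi_n$. Then $E_U\Gamma_j=E_U\Lambda_j$,
and
\[
  \Gamma_j=T\sum_i(w_{ji}^0-w_{ji})\,U_{ji}^\top t+\nu_jX'+O(|t|^2).
\]
Using (\ref{eq:w}) and (\ref{eq:Xp}) once more, we arrive at
\begin{equation}\label{eq:Gamma}
  \sum_jE_U\Gamma_j=-q(u)+O(\ep|u|^2),\qquad
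  \sum_jE_U\Gamma_j^2=o(|u|^2).
\end{equation}
Outside $B_n\cap B_n(t)$ we still have $|\Gamma_j|\le C|t|$, and also
$E_U\Gamma_j\le C|t|^2$ because $\bar D_g\ge0$.

\emph{Step 3: integration over the nuisance parameter.} Given the $y_j$, the
$\Gamma_j$ are independent and $\Pi_n^0$ is fixed. For $|t|\le\delta_n$ we have
$G_n(u)=\int\exp(\sum_j\Gamma_j)\,d\Pi_n^0$. Use $e^x\le1+x+x^2$ for $|x|\le1$,
together with Fubini's theorem and Jensen's inequality. On $B_n\cap B_n(t)$,
(\ref{eq:Gamma}) gives
\begin{equation}\label{eq:sandwich}
  E_UG_n(u)\le e^{-q(u)+C\ep|u|^2},\qquad
  E_U\log G_n(u)\ge-q(u)-C\ep|u|^2.
\end{equation}
In any case $E_UG_n(u)\le e^{C|u|^2}$. By (\ref{eq:bern}),
\begin{equation}\label{eq:dom}
  E\bigl(\1_{B_n}G_n(u)\bigr)\le e^{-q(u)+C\ep|u|^2}
  +4|\scrG_n|\exp\bigl(C|u|^2-c\ep^2N|t|\bigr).
\end{equation}

Fix $u\ne0$. Then $N|t|\ge c|u|\sqrt N$, so by (P3) both (\ref{eq:bern}) and
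the last term of (\ref{eq:dom}) tend to zero. Put $\xi_n=\log G_n(u)+q(u)$. By
(\ref{eq:sandwich}), on events of probability tending to one,
\[
  E_U\bigl(e^{\xi_n}-1-\xi_n\bigr)\le e^{C\ep|u|^2}-1+C\ep|u|^2.
\]
Since $\ep$ is arbitrary, $\xi_n\to0$ in probability. By (\ref{eq:dom}),
$\limsup_nE(\1_{B_n}G_n(u))\le e^{-q(u)}$. Scheff\'e's lemma gives
$E\,\1_{B_n}|G_n(u)-e^{-q(u)}|\to0$.

It remains to dominate in $u$. Fix $\ep$ so small that the first term of
(\ref{eq:dom}) is at most $e^{-c|u|^2}$. If $|u|\ge1$ and $|t|\le\delta_n$,
then $N|t|\ge c\sqrt N$ and $N|t|\ge c|u|^2/\delta_n$. The second term is
therefore at most $e^{-|u|^2}$ for large $n$. For $|u|\le1$ we have
$EG_n(u)\le C$. Dominated convergence and Markov's inequality complete the
proof. \qed

\subsection{Proofs of Lemmas~\ref{lem:tube} and~\ref{lem:glue}}
\label{sub:lowerproofs}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
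We reveal a few noisy values of a least favourable shape. The noise is small
on the scale $\lambda^\beta$ of the block, but large compared to the precision
with which the data already locate the shape.

Let $Q$ attain $\kappa_T$, let $g\sim Q$ and put $y=g+e$. Let $z_0,\ldots,z_M$
be a $\delta^{1/\beta}\lambda$-net of $\bbS$, where $M$ does not depend on $T$.
Let $\xi_0,\ldots,\xi_M$ be independent of each other and of $(g,e)$, with
density
\[
  \varphi(x)\propto\bigl(1-x^2/(\delta\lambda^\beta)^2\bigr)_+^{2d/\beta}.
\]
Put $V_l=g(z_l)+\xi_l$, $\bar V_l=V_l-V_0$ and $\Phi=g-V_0$. Then
$|\Phi(z_l)-\bar V_l|\le\delta\lambda^\beta$ for all $l$. So the conditional
law of $\Phi$ given $\bar V$ is supported on a set of diameter at most
$4\delta\lambda^\beta$, any element of which can serve as $\Phi_0$. Let
$y'=y-V_0=\Phi+e$. It suffices to prove the asserted bound for the average over
$\bar V$ of the conditional information, which we denote by
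$\bar\Inf=E\sum_i\Inf_i(y'\mid\bar V)$.

\emph{The score.} Write $m=m_g(y')$. Given $g$, the joint density of
$O=(y',\bar V)$ is
\[
  (\gamma a)^b\exp\Bigl(-\gamma a\sum_i(y_i'-g_i-m)\Bigr)
  \int_0^\infty e^{-\gamma abv}\prod_{l=0}^M
  \varphi\bigl(\bar V_l-m+v-g(z_l)\bigr)\,dv,
\]
where $v$ stands for $\min_ie_i$. Let $I$ be the index of the smallest error,
and $\Upsilon=\sum_l(\varphi'/\varphi)(\xi_l)$. Differentiation and integration
over $g$ show that the logarithmic derivative of the density of $O$ with
respect to $y_i'$ is
\[
  E\bigl(-\gamma a+\1\{I=i\}(\gamma ab-\Upsilon)\bigm|O\bigr).
\]
Let $\tilde w_i(O)=P(I=i\mid O)$. Since
$\sum_i(\tilde w_i-1/b)^2\le|\tilde w|^2$,
\begin{equation}\label{eq:infbound}
  \bar\Inf^{1/2}\le\gamma ab\,\bigl(E|\tilde w|^2\bigr)^{1/2}
  +(E\Upsilon^2)^{1/2}.
\end{equation}
Here $E\Upsilon^2=C(M+1)(\delta\lambda^\beta)^{-2}$, which tends to zero as
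$T\to\infty$.

\emph{Comparison with uninformative side information.} Consider the envelope
$\hat g(z)=\min_i(y_i+|z-s_i|^\beta)$, as in \cite{RS}. It satisfies
\[
  0\le\hat g(z)-g(z)\le2+\min\{e_i:|s_i-z|\le1\}.
\]
For $T\ge1$ and large $n$, the last minimum is exponential with a rate bounded
away from zero. Outside an event of probability $o(1/T)$, therefore,
$\hat g(z_l)-g(z_l)\le(\log T)^2$ for all $l$.

By the choice of the exponent in $\varphi$, the event
$|\xi_l|>\delta\lambda^\beta(1-\lambda^{-\beta/2})$ has probability
$O(\lambda^{-d-\beta/2})=o(1/T)$. Off this event, a shift of $\xi_l$ by at most
$(\log T)^2$ changes $\varphi(\xi_l)$ by a factor that tends to one as
$T\to\infty$.

Let $\hat E$ denote expectation when $V_l$ is defined as $\hat g(z_l)+\xi_l$
instead. Comparing the conditional densities of $(V_l)$ given $(g,e)$, we find
$\ep_T\to0$ such that, for $n\ge n(T)$ and every function $X$ of $(g,e,(V_l))$
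with values in $[0,1]$,
\[
  EX\le(1+\ep_T)\hat EX+\ep_T/T,\qquad
  \hat EX\le(1+\ep_T)EX+\ep_T/T.
\]
Under $\hat E$, the variable $O$ is a function of $y^\circ$ and the independent
noise $(\xi_l)$. Put $w_i^*=P(I=i\mid y^\circ)$, and regard $\tilde w$ as a
fixed function of $O$ with values in the simplex. Then
$\hat E\tilde w_I=\hat E\langle\tilde w,w^*\rangle$, and
\begin{align*}
  E|\tilde w|^2=E\bigl(2\tilde w_I-|\tilde w|^2\bigr)
  &\le\hat E\Bigl(2(1+\ep_T)\langle\tilde w,w^*\rangle
   -\frac{|\tilde w|^2}{1+\ep_T}\Bigr)+\frac{3\ep_T}{T}\\
  &\le(1+\ep_T)^3E|w^*|^2+\frac{3\ep_T}{T}.
\end{align*}
For exponential errors, $p_{\eta_0,g}(y)$ is proportional, as a function of
$g$, to $\exp(\gamma ab\,m_g(y^\circ)+\gamma a\sum_ig_i)$. Hence
$\|w^*-w(Q,y)\|_1\to0$ uniformly as $n\to\infty$. Lemma~\ref{lem:limit}(i)
gives $E|w^*|^2\to\kappa_T/T$. Substitute in (\ref{eq:infbound}), and take
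first $T$ and then $n$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
In this proof $s_i=x_i/h$, $i\le n$, ranges over the whole design.

\emph{A small perturbation with bounded information.} Let
$\psi(s)=(1-\operatorname{dist}(s,[0,1]^d))_+$, and put
\[
  B(s)=\sum_{z\in\mathbb Z^d}\xi_z\,\psi(s-z).
\]
The $\xi_z$ are i.i.d.\ with a density $\varphi$ of finite Fisher information.
We take its support so small that $B$ has H\"older constant at most $\ep/2$.
We claim that, for any independent random function $F_0$ and any
$z\in\mathbb Z^d$,
\begin{equation}\label{eq:unit}
  \sum_{i:\,s_i\in z+[0,1]^d}\Inf_i(F_0+B+e)\le C_\ep,
\end{equation}
where functions are evaluated at the $s_i$.

By (a), it suffices to consider $y_l=\xi_z\psi_l+e_l$, with
$\psi_l=\psi(s_l-z)$. Put $m=\min\{y_l/\psi_l:\psi_l>0\}$ and
$\tau=\gamma a\sum_l\psi_l\le C$. The coordinates with $\psi_l=0$ are
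independent of the others. The others have joint density proportional to
\[
  \exp\Bigl(-\gamma a\sum_{l:\,\psi_l>0}y_l\Bigr)
  \int_{-\infty}^m\varphi(x)e^{\tau x}\,dx.
\]
The variable $m$ is the sum of $\xi_z$ and an independent exponential variable
of rate $\tau$. Its density $\tilde\varphi$ therefore has Fisher information no
larger than that of $\varphi$. If $\psi_i=1$, the $i$-th score is
\[
  -\gamma a+\1\{y_i=m\}\bigl(\tau+(\tilde\varphi'/\tilde\varphi)(m)\bigr).
\]
At most one indicator is non-zero, and there are $O(1/(\gamma a))$ such
indices. This proves (\ref{eq:unit}). Taking $F_0=0$ and $\ep=1$, and summing
over $z$, we obtain (i).

\emph{Joining the blocks.} Let $\lambda_n=\lfloor n_1h\lambda\rfloor/(n_1h)$,
which tends to $\lambda$. Tile $\RR^d$ by translates of $[0,\lambda_n]^d$, and
let $s\mapsto\bar s$ fold $\RR^d$ onto this cube by reflections in the faces.
The folding is $1$-Lipschitz. It maps the design points in a tile injectively
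to the design points of a block. Given $\delta'>0$, define the cut-off
\[
  \chi(s)=\min\bigl\{1,\
  \operatorname{dist}(s,\text{faces of the tiling})/(\delta'\lambda)\bigr\}.
\]
Take $\Phi_0$ and independent copies $\Phi_j$ of $\Phi$ from
Lemma~\ref{lem:tube}, applied with $\delta$ and $\ep/4$. On tile $j$, put
\[
  F_0(s)=(1-\chi(s))\,\Phi_0(\bar s)+\chi(s)\,\Phi_j(\bar s).
\]
If $s$ and $s'$ lie in the same tile, then
$|\chi(s)-\chi(s')|\le(|s-s'|/(\delta'\lambda))^\beta$. If they lie in
different tiles, $\chi(s)$ and $\chi(s')$ both obey this bound. Since
$\|\Phi_j-\Phi_0\|_\infty\le4\delta\lambda^\beta$, the H\"older constant of
$F_0$ is at most $1+8\delta/\delta'^\beta$.

\emph{The cut-off reveals nothing.} We use the self-decomposability of the
exponential law. Let $e'$ be an independent copy of an exponential variable
$e$, and let $\iota$ be an independent Bernoulli variable with mean $1-\chi$.
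Laplace transforms show that $\chi e+\iota e'$ has the law of $e$. Hence the
observations $F_0+e$ in tile $j$ can be generated, coordinate by coordinate, as
\[
  (1-\chi)\Phi_0+\chi\,(\Phi_j+e)+\iota e'.
\]
This is a randomisation of $\Phi_j+e$ that leaves the coordinates with $\chi=1$
unchanged. Put $F=F_0+B$. By (a), (b) and Lemma~\ref{lem:tube}, the coordinates
with $\chi=1$ in one tile contribute at most $T((1+\ep/4)\kappa_T+\ep/4)$ to
$\sum_i\Inf_i(F+e)$.

The other design points of the tile are covered by $CT(\delta'+1/\lambda)$ unit
cubes, to which (\ref{eq:unit}) applies. There are $(1+o(1))/(Th^d)$ tiles that
meet the design. Consequently
\[
  \Inf(F)\le(1+o(1))\Bigl((1+\ep/4)\kappa_T+\ep/4
  +CC_\ep(\delta'+1/\lambda)\Bigr).
\]
Choose $\delta'$ such that $CC_\ep\delta'\le\ep/4$, and then $\delta$ such that
$8\delta/\delta'^\beta\le\ep/2$. For large $T$ and $n\ge n(T)$, the function
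$F$ has the properties stated in (ii).
\end{proof}

\end{document}
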